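# Dropout with a Refractory Period Is Momentum in Large ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

In large ResNets, dropout is known to follow the same dynamics as Random Gradient Masking (RaM), even when masks are shared across width or depth. We study the remaining axis along which masks can be correlated: training time. The equivalence survives exactly when the centered masks are martingale differences. When each unit instead rests for a suitable random period between activations, dropout becomes RaM with Polyak's heavy-ball momentum, applied to the law of the parameters. This identity is exact in the complete feature learning limit, although the algorithm stores no velocity. Near interpolation, these masks reduce the number of steps from order $\kappa$ to order $\sqrt\kappa$, up to logarithms, in ResNets of polynomial size, where $\kappa$ is the condition number of the tangent kernel. RaM has no such gain with any masks. For the linearized dynamics, we find the largest stable learning rate over all stationary masks of a given variance, and we show that our masks converge at the best possible speed up to a constant factor.

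## 1 Introduction

Dropout [Sri14] and stochastic depth [Hua16] train a random subnetwork at each step. Random Gradient Masking (RaM) [CMY25, Joo26] evaluates the whole network and updates a random part of it. Maass and Chizat [MC26] proved that these methods have the same limit for large ResNets. They also proved that this limit is unchanged if the masks are shared across width or across depth.

**Masks along the time axis.** A mask has three indices: the unit, the layer and the training step. The analysis of [MC26] allows dependence in either of the first two and assumes independence in the third. Yet a unit that has just been updated carries information that the others lack. Making it more or less likely to be selected again changes which past updates the forward pass sees. This leads to the question:

> *What algorithm does dropout run in a large ResNet when its masks have memory?*

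**Contributions.** We show that memory in the masks becomes memory in the optimizer.

- We derive the limit for arbitrary dependence in time and characterize when dropout and RaM remain equivalent (Theorems 3.1 and 3.2). For on/off masks, independence in time is necessary.
- When the activation times of a unit form a renewal process, the limit of dropout is a linear multistep method built on the RaM step. A three-state Markov chain gives exactly the heavy-ball method (Theorem 3.3). Another resting law gives Nesterov's method.
- With keep rate $q\ge\kappa^{-1/2}$, these masks give local convergence on the time scale $q\kappa$, at a polynomial network size (Theorem 3.6).
- In the linearized dynamics, no stationary masks improve on this time scale by more than a constant factor. The supremum of the stable learning rates is exactly $(1+\sqrt{1-q^2})/q$ times that of gradient descent (Theorem 3.7).

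**Organization.** Section 2 defines the dynamics and the masks. Section 3 states the results and proves the momentum identity. Section 4 lists open questions. The longer proofs are in the appendix.

### 1.1 Other related work

**Large-scale limits.** The equivalence of dropout and RaM was first proved for two-layer networks in [CMY25]. Our convergence proof adapts the stochastic approximation argument of [Chi25, MC26]. Limits with diverging embedding dimension, without masks, are obtained in [CCM26a, CCM26b]; we keep this dimension fixed. Convergence of the unmasked limit model from a small initial loss is proved in [BPV24].

**Noise correlated in time.** Masks drawn from a fixed list were tested in [GRR15]. Subnetworks trained for several consecutive steps are analyzed in the lazy regime in [LK22]. Anticorrelated additive noise is studied as a regularizer in [Orv22]. To our knowledge, mask correlations have not been linked to momentum or acceleration.

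**Implicit momentum.** The closest idea is due to Mitliagkas, Zhang, Hadjis and Ré [MZHR16]: geometrically distributed gradient delays produce a heavy-ball recursion for the expected iterates. Here no gradient is delayed, and averaging over units gives a closed deterministic recursion. Describing a population of refractory neurons by a renewal equation is classical in neuroscience [Ger00]. The mean-field heavy-ball method of [WKM22] is a different object, in which every particle stores a velocity.

**Limits of acceleration.** Optimal rates of time-invariant methods on quadratics follow from Tannenbaum's solution of the gain margin problem [Tan80, UPS23, WCJG24]. We use their conformal map. The additional constraint in our problem is that the coefficients of the method must be the correlations of a mask process.

## 2 Setup

### 2.1 Training dynamics

We use the ResNets of [MC26], of depth $L$ and hidden width $M$, in the complete feature learning scaling and with one scalar mask per unit. We stack the $n$ inputs of dimension $D$ into one vector $x\in\mathbb R^d$, $d=nD$. A unit is then a map $\phi:\mathbb R^p\times\mathbb R^d\to\mathbb R^d$, and the objective is a function $\mathrm{loss}:\mathbb R^d\to\mathbb R$ of the output. Test inputs can be included as coordinates that the loss ignores.

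**Mask processes.** A *mask process* is a real random sequence $(m_k)_{k\ge0}$ with $\mathbb E m_k=1$ and $|m_k|\le B_m$ for some constant $B_m$. In the notation of [MC26], $m_k=1+\zeta_k$. It is *on/off with keep rate $q$* if it takes values in $\{0,1/q\}$.

Unit $(j,\ell)$ receives a copy $m^{j,\ell}$ of the whole process. The copies are either all independent, or *width-shared* (one independent copy per layer, as in stochastic depth), or *depth-shared* (one independent copy per index $j$). The number of independent copies is respectively
$$N=LM,\qquad N=L,\qquad N=M .$$

**GD-Dropout and GD-RaM.** The initial parameters $\hat Z_0^{j,\ell}$ are i.i.d. with law $\mu_0$, independent of the masks. Put $\chi=m$ for dropout and $\chi=1$ for RaM. Gradient descent (GD) with learning rate $\tau>0$ reads
$$
\begin{aligned}
\hat h_k^\ell&=\hat h_k^{\ell-1}+\frac1{LM}\sum_{j}\chi_k^{j,\ell}\,\phi(\hat Z_k^{j,\ell},\hat h_k^{\ell-1}),&&\hat h^0_k=x,\\
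\hat b_k^{\ell-1}&=\hat b_k^{\ell}+\frac1{LM}\sum_{j}\chi_k^{j,\ell}\,D_2\phi(\hat Z_k^{j,\ell},\hat h_k^{\ell-1})^\top\hat b_k^\ell,&&\hat b^L_k=\hat w_k,\\
\hat Z_{k+1}^{j,\ell}&=\hat Z_k^{j,\ell}-\tau\, m_k^{j,\ell}\,D_1\phi(\hat Z_k^{j,\ell},\hat h_k^{\ell-1})^\top\hat b_k^\ell,
\end{aligned}\tag{1}
$$
where $\hat w_k=\nabla\mathrm{loss}(\hat h_k^L)$. The *inference pass* $\check h_k^\ell$ is the forward pass with the same parameters and no mask.

### 2.2 Renewal masks

Let $T$ be a random positive integer with mean $1/q$. A unit is first active at step $k\ge0$ with probability $q\,\mathbb P(T>k)$. The gaps between its later activations are independent copies of $T$. Set $m_k=1/q$ at active steps and $m_k=0$ otherwise. This is a stationary renewal process, so each step is active with probability $q$.

Its *kernel* is $g_n=\mathbb E[m_0m_n]$. Thus $qg_n$ is the probability that an active unit is active again $n$ steps later. With $G(u)=\sum_{n\ge1}g_nu^n$, the renewal equation is
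$$1+qG(u)=\frac1{1-\mathbb E u^T}.\tag{2}$$
A geometric $T$ gives standard dropout, for which $g_n=1$ when $n\geq1$.

**Refractory masks.** Let $q\in(0,1)$ and $0\le\beta\le\big(\frac{1-q}{1+q}\big)^2$. The last inequality is equivalent to $1+\beta-q(1-\beta)\ge2\sqrt\beta$. Hence there are $a_1,a_2\in[0,1)$ with
$$a_1a_2=\beta,\qquad(1-a_1)(1-a_2)=q(1-\beta).$$
The *$(q,\beta)$-refractory masks* are the renewal masks with $T=1+T_1+T_2$, where $T_1,T_2$ are independent and $\mathbb P(T_i=n)=(1-a_i)a_i^n$ for $n\ge0$. A unit therefore follows a Markov chain with one active state and two resting states. We have $\mathbb ET=1/q$ and
$$\mathbb Eu^T=\frac{q(1-\beta)u}{(1-a_1u)(1-a_2u)} .$$
By (2),
$$G(u)=\frac{(1-\beta)u}{(1-u)(1-\beta u)},\qquad\text{that is,}\qquad g_n=1-\beta^n\quad(n\ge1).\tag{3}$$

## 3 Main results

The following assumption is in force throughout.

**Assumption 1.** For some $B\ge1$:

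1. $\phi$ and $\mathrm{loss}$ are differentiable, and $\phi$, $D\phi$ and $\nabla\mathrm{loss}$ are $B$-Lipschitz;
2. $\|\phi(0,0)\|$, $\|x\|$ and $\|\nabla\mathrm{loss}(0)\|$ are at most $B$;
3. $\int\exp(\|z\|^2/B^2)\,d\mu_0(z)\le2$.

Up to the value of $B$, these are the hypotheses of [MC26]. As there, they exclude blocks that are only locally Lipschitz.

### 3.1 The limit dynamics and the condition for equivalence

Let $Z_0\sim\mu_0$ be independent of $(m_k)$, and put $Z_0(s)=Z_0$ for $s\in[0,1]$. Define recursively
$$
\begin{aligned}
F_k(s,h)&=\mathbb E[\chi_k\,\phi(Z_k(s),h)],\\
\partial_sh_k&=F_k(s,h_k),&&h_k(0)=x,\\
\partial_sb_k&=-D_2F_k(s,h_k)^\top b_k,&&b_k(1)=w_k,\\
Z_{k+1}(s)&=Z_k(s)-\tau\,m_k\,D_1\phi(Z_k(s),h_k(s))^\top b_k(s),
\end{aligned}\tag{4}
$$
where $w_k=\nabla\mathrm{loss}(h_k(1))$. The limit inference pass $\bar h_k$ is driven by $\bar F_k(s,h)=\mathbb E[\phi(Z_k(s),h)]$. The difference from [MC26] is that the dropout mask stays inside the expectation defining $F_k$.

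Let $Z_k^{j,\ell}(s)$ be the copy of $Z_k(s)$ built from $\hat Z_0^{j,\ell}$ and $m^{j,\ell}$. With $s_\ell=\ell/L$, set
$$\Delta_k=\max_{j,\ell}\|\hat Z_k^{j,\ell}-Z_k^{j,\ell}(s_{\ell-1})\|+\max_\ell\|\hat h_k^\ell-h_k(s_\ell)\|+\max_\ell\|\check h_k^\ell-\bar h_k(s_\ell)\|.$$

**Theorem 3.1 (Limit for masks with memory).** *Consider dropout or RaM with any mask process. Let $k\ge1$ and $\delta\in(0,1)$, and suppose that*
$$\mathcal E:=\frac1L+B_m\sqrt{\frac{\log(2k/\delta)}N}\le1 .\tag{5}$$
*With probability at least $1-\delta$, we have $\max_{i\le k}\Delta_i\le C\mathcal E$, where $C$ depends only on $B$, $B_m$, $d$ and $k\tau$.*

Dependence in time thus leaves the rates of [MC26] intact. The proof also removes their factor $\sqrt{\log L}$ for depth-shared masks.

**Theorem 3.2 (Exact condition for equivalence).** *Fix a mask process. The limit forward passes $(h_k)$ of dropout and RaM coincide, for every $\tau$ and every problem satisfying Assumption 1, if and only if*
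$$\mathbb E[m_k\mid m_0,\dots,m_{k-1}]=1\quad\text{almost surely, for all }k .$$
*For on/off masks, this holds if and only if the $m_k$ are independent.*

Both theorems are proved in Appendix A.

### 3.2 Momentum in the complete feature learning regime

For a family of laws $\nu=(\nu(\cdot|s))_{s\in[0,1]}$, let $h_\nu,b_\nu$ be the forward and backward passes driven by $\int\phi(z,\cdot)\,d\nu(z|s)$, with $b_\nu(1)=\nabla\mathrm{loss}(h_\nu(1))$. Define, at each depth $s$,
$$\mathcal R(\nu)=(1-q)\,\nu+q\,(\Psi_\nu)_\#\nu,\qquad\Psi_\nu(z)=z-\frac\tau qD_1\phi(z,h_\nu(s))^\top b_\nu(s).$$
For Bernoulli masks independent in time, the common limit of dropout and RaM is the iteration $\mu_{k+1}=\mathcal R(\mu_k)$ [CMY25, MC26].

With renewal masks, two laws must be distinguished:
$$\mu_k(\cdot|s)=\mathrm{Law}(Z_k(s)),\qquad\nu_k(\cdot|s)=\mathrm{Law}(Z_k(s)\mid m_k\ne0).$$
The first describes the network used at inference. The second describes the subnetwork trained at step $k$.

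**Theorem 3.3 (Dropout is momentum).** *For dropout with renewal masks of kernel $g$,*
$$\nu_k=\mu_0+\sum_{i<k}g_{k-i}\big(\mathcal R(\nu_i)-\nu_i\big),\qquad\mu_{k+1}=\mu_k+\mathcal R(\nu_k)-\nu_k .\tag{6}$$
*In particular, for $(q,\beta)$-refractory masks and with $\nu_{-1}=\nu_0=\mu_0$,*
$$\boxed{\ \nu_{k+1}=\nu_k+(1-\beta)\big(\mathcal R(\nu_k)-\nu_k\big)+\beta\,(\nu_k-\nu_{k-1}).\ }\tag{7}$$

*Proof.* Fix $s$ and a measurable function $\psi$ of at most linear growth. The increment $I_i=\psi(Z_{i+1}(s))-\psi(Z_i(s))$ is a function of $(Z_0,m_0,\dots,m_i)$, and it vanishes unless step $i$ is active. When step $i$ is active, the renewal property gives $\mathbb E[m_k\mid Z_0,m_0,\dots,m_i]=g_{k-i}$ for $k>i$. Hence $\mathbb E[m_kI_i]=g_{k-i}\mathbb E[I_i]$. Summing over $i<k$,
$$\mathbb E[m_k\psi(Z_k(s))]=\mathbb E[\psi(Z_0)]+\sum_{i<k}g_{k-i}\,\mathbb E[I_i].\tag{8}$$
The left side equals $\int\psi\,d\nu_k$. In particular, $h_i=h_{\nu_i}$ and $b_i=b_{\nu_i}$, so
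$$\int\psi\,d(\mu_{i+1}-\mu_i)=\mathbb E[I_i]=q\int(\psi\circ\Psi_{\nu_i}-\psi)\,d\nu_i=\int\psi\,d(\mathcal R(\nu_i)-\nu_i).$$
This proves (6). For the kernel (3), it gives $\nu_k=\beta\nu_{k-1}+(1-\beta)\mu_k$. Subtracting this identity at step $k$ from the same identity at step $k+1$ gives (7). ∎

Three comments are in order.

- (Geometry) Equation (7) is Polyak's method [Pol64] with the RaM step in place of the gradient step. The extrapolation is linear in the measure, hence in the function computed by each residual block.
- (Scope) The identity involves no linearization and no small learning rate. It holds for all three sharing patterns. For stochastic depth, the only added state is one three-valued variable per layer.
- (Mechanism) Recently updated units are underrepresented in the forward pass. Their updates enter it gradually as they become active again. The velocity is stored in the difference $\mu_k-\nu_k=\frac\beta{1-\beta}(\nu_k-\nu_{k-1})$.

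There is a simple rule for finding the masks that implement a given method. Run the method on the scalar function $v^2/2$ with step $q$, and use its trajectory as the survival function of $T$.

**Proposition 3.4 (Realizable methods).** *Let $q\in(0,1)$, let $(g_n)_{n\geq 1}$ be a real sequence tending to $1$, and define $v_k=1-q\sum_{i<k}g_{k-i}v_i$. Then $g$ is the kernel of renewal masks with keep rate $q$ if and only if $(v_k)$ is nonnegative and nonincreasing. In that case $\mathbb P(T>k)=v_k$.*

*Proof.* We have $\sum_kv_ku^k=[(1-u)(1+qG(u))]^{-1}$ and $\sum_k\mathbb P(T>k)u^k=(1-\mathbb Eu^T)/(1-u)$. So (2) is equivalent to $v_k=\mathbb P(T>k)$ for all $k$, which proves necessity.

Conversely, $(1-u)G(u)\to1$ as $u\uparrow1$, so a nonnegative sequence $(v_k)$ has sum $1/q$. If it is also nonincreasing, it is the survival function of a random positive integer with mean $1/q$. ∎

For example, the points at which Nesterov's method [Nes83] evaluates gradients have kernel $g_n=1-\beta^{n+1}$. For $t\in(0,1)$, $\beta=\frac{1-t}{1+t}$ and $q=\frac{t(1+t)}2$, one finds $\sum_k v_ku^k=(1-\beta u)/(1-(1-t)u)^2$. This method is therefore realized by
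$$\mathbb P(T>k)=(1-t)^k\Big(1+\frac{kt}{1+t}\Big).$$

### 3.3 Acceleration near interpolation

From now on, $\mathrm{loss}(h)=\frac12\|h-y\|^2$ and $r_k=h_k(1)-y$. Let $J(s)$ be the Jacobian of the initial flow from depth $s$ to depth $1$, so that $J(1)=I$ and $\partial_sJ=-J\,D_2F_0(s,h_0(s))$. The tangent kernel is
$$K=\mathbb E[\mathsf K(Z_0)],\qquad\mathsf K(z)=\int_0^1J(s)\,D_1\phi(z,h_0(s))\,D_1\phi(z,h_0(s))^\top J(s)^\top ds .$$
We suppose that its spectrum lies in $[\lambda_-,\lambda_+]$, where $0<\lambda_-<\lambda_+\le B$, and put $\kappa=\lambda_+/\lambda_-$.

For instance, take distinct inputs, a standard Gaussian initialization, and the unit $((v,c),h)\mapsto\sin(v)e^{-\|h-c\|^2}$ with $v,c,h\in\mathbb R^D$ and the sine taken entrywise. Then $J=I$, and $K$ is positive definite because translates of a Gaussian are linearly independent.

Call a mask process *stationary* if $g_n=\mathbb E[m_im_{i+n}]$ does not depend on $i$. Its *residual polynomials* are defined by
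$$\pi_k(\lambda)=1-\tau\lambda\sum_{i<k}g_{k-i}\,\pi_i(\lambda).\tag{9}$$

**Proposition 3.5 (Linearized dynamics).** *Fix $k$ and let $y\to h_0(1)$. For dropout with stationary masks,*
$$r_k=\pi_k(K)r_0+O(\|r_0\|^2).$$
*For RaM with any mask process, and for dropout with masks independent in time,*
$$r_k=(I-\tau K)^kr_0+O(\|r_0\|^2).$$

If $\lambda_\pm$ are the extreme eigenvalues of $K$, then $\|(I-\tau K)^k\|\ge(\frac{\kappa-1}{\kappa+1})^k$ for every $\tau$. At a constant learning rate, RaM and standard dropout therefore need order $\kappa$ steps to halve a small worst-case residual. Refractory dropout is faster, and this already holds for finite networks.

**Theorem 3.6 (Acceleration at polynomial size).** *There are $c,C>0$, depending only on $B$ and $d$, with the following property. Let $q\in[\kappa^{-1/2},1)$, and run dropout with $(q,\beta)$-refractory masks, where*
$$\beta=\Big(\frac{1-q}{1+q}\Big)^2,\qquad\tau=\frac1{q\lambda_+}.$$
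*For $k\ge1$ and $\delta\in(0,1)$, put*
$$\varepsilon=\frac1L+\frac1q\sqrt{\frac{k\log(2N/\delta)}N}.$$
*If $\|r_0\|+k\varepsilon\le c\lambda_-^2\kappa^{-3}$, then with probability at least $1-\delta$, for all $i\le k$,*
$$\|\hat h_i^L-y\|+\|\check h_i^L-y\|\le\frac{C\kappa^2}{\lambda_-}\Big(e^{-i/(2q\kappa)}\|r_0\|+\varepsilon\Big).$$

With $q=\kappa^{-1/2}$, both the masked and the unmasked network reach error $\eta\le1/2$ in $O(\sqrt\kappa\log(1/\eta))$ steps. It suffices that $L$ and $N$ be polynomial in $\kappa$, $1/\lambda_-$, $1/\eta$ and $\log(1/\delta)$. At this keep rate, $\beta$ and $\tau(1-\beta)$ are exactly Polyak's optimal momentum and step size. The proofs are in Appendix B.

### 3.4 The speed limit of stationary masks

Could other masks do better? Let $\mathcal M_q$ be the class of all stationary mask processes with $\mathbb Em_k^2=1/q$. It contains the stationary on/off masks with keep rate $q$, and also real-valued masks of either sign. Define the best rate of the linearized dynamics by
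$$\rho^*(q,\kappa)=\inf_{m\in\mathcal M_q,\ \tau>0}\ \sup_{\lambda\in[\lambda_-,\lambda_+]}\ \limsup_{k\to\infty}|\pi_k(\lambda)|^{1/k}.$$

**Theorem 3.7 (Speed limit).** *Let $q\in(0,1)$.*

*(i) Among all $m\in\mathcal M_q$ and $\tau>0$ such that $\pi_k(\lambda)\to0$ for every $\lambda\in(0,\lambda_+]$,*
$$\sup\ \tau\lambda_+=\frac{2\big(1+\sqrt{1-q^2}\big)}q .$$

*(ii) We have*
$$\frac{\min\{\sqrt\kappa,\,1/q\}}\kappa\ \le\ \log\frac1{\rho^*(q,\kappa)}\ \le\ \frac{2\min\{\sqrt\kappa,\,4/q\}}{\kappa-1},$$
*and refractory masks achieve the lower bound. If $q\le\kappa^{-1/2}$, they are exactly optimal and $\rho^*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$.*

The variance of the masks thus limits how much momentum they can carry. Convergence on the time scale $\sqrt\kappa$ is possible if and only if $q=O(\kappa^{-1/2})$. The proof is in Appendix C.

## 4 Conclusion

Correlating masks across width or depth leaves the limit of dropout unchanged [MC26]. Correlating them in time changes the optimizer: renewal masks give multistep methods, and refractory masks give momentum. Several questions remain.

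- The identity (7) is global, but our convergence guarantee needs a small initial residual. Does the acceleration persist far from interpolation?
- The masks that approach the bound in Theorem 3.7(i) are real-valued. What is the largest stable learning rate for on/off masks?
- Our results concern the training loss, and we report no experiments. How do refractory masks affect test performance?

## References

- [BPV24] R. Barboni, G. Peyré, F.-X. Vialard. Understanding the training of infinitely deep and wide ResNets with conditional optimal transport. arXiv:2403.12887.
- [CCM26a] L.-P. Chaintron, L. Chizat, J. Maass. ResNets of all shapes and sizes: convergence of training dynamics in the large-scale limit. arXiv:2603.18168.
- [CCM26b] L.-P. Chaintron, L. Chizat, J. Maass. Infinite ResNets are Gaussian Mean ODEs. arXiv:2610.41514.
- [Chi25] L. Chizat. The hidden width of deep ResNets. arXiv:2509.10167.
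- [CMY25] L. Chizat, P. Marion, Y. Yesbay. Phase diagram of dropout for two-layer neural networks in the mean-field regime. arXiv:2510.07554.
- [Ger00] W. Gerstner. Population dynamics of spiking neurons. *Neural Computation* 12, 2000.
- [GRR15] B. Graham, J. Reizenstein, L. Robinson. Efficient batchwise dropout training using submatrices. arXiv:1502.02478.
- [Hua16] G. Huang, Y. Sun, Z. Liu, D. Sedra, K. Weinberger. Deep networks with stochastic depth. *ECCV*, 2016.
- [Joo26] T. Joo, W. Xia, C. Kim, M. Zhang, E. Ie. On surprising effectiveness of masking updates in adaptive optimizers. arXiv:2602.15322.
- [LK22] F. Liao, A. Kyrillidis. On the convergence of shallow neural network training with randomly masked neurons. arXiv:2112.02668.
- [MC26] J. Maass, L. Chizat. Dropout and random gradient masking are asymptotically equivalent in large ResNets. arXiv:2607.16761.
- [MZHR16] I. Mitliagkas, C. Zhang, S. Hadjis, C. Ré. Asynchrony begets momentum, with an application to deep learning. arXiv:1605.09774.
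- [Nes83] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* 27, 1983.
- [Orv22] A. Orvieto, H. Kersting, F. Proske, F. Bach, A. Lucchi. Anticorrelated noise injection for improved generalization. *ICML*, 2022.
- [Pol64] B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4, 1964.
- [Sri14] N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever, R. Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. *JMLR* 15, 2014.
- [Tan80] A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control* 32, 1980.
- [UPS23] V. Ugrinovskii, I. Petersen, I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica* 155, 2023.
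- [WCJG24] W. Wu, J. Chen, M. Jovanović, T. Georgiou. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882.
- [WKM22] D. Wu, V. Kungurtsev, M. Mondelli. Mean-field analysis for heavy ball methods. arXiv:2210.06819.

## A Proofs of Theorems 3.1 and 3.2

We first study the *open-loop* systems, in which the terminal conditions $\hat w_i$ in (1) and $w_i$ in (4) are arbitrary vectors. Fix deterministic $w_0,\dots,w_{k-1}$ and put
$$S_i=\tau B_m\sum_{t<i}\|w_t\|.$$
We enlarge $B$ so that $\mathbb E|m_i|\le B$ for all $i$. No enlargement is needed for nonnegative masks, for which $\mathbb E|m_i|=1$. Constants $C$ may change from line to line.

### A.1 Properties of the limit dynamics

**Lemma A.1.** *The open-loop system (4) is well defined. With $C$ depending only on $B$,*
$$\|b_i\|+\|\partial_sb_i\|\le C\|w_i\|,\qquad\|Z_i(s)-Z_0\|\le CS_i,\qquad\|h_i\|+\|\partial_sh_i\|\le C(1+S_i).$$
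*The last bound also holds for $\bar h_i$. If $S_k\le\bar S$, then $Z_i$, $F_i$, $\bar F_i$ and $D_2F_i$ are Lipschitz in $s$, with a constant depending only on $B$ and $\bar S$.*

*Proof.* We argue by induction on $i$. We have $\|D_2F_i\|\le B^2$. Since $Z_0$ is independent of the masks, the bound on $Z_i-Z_0$ gives $\|F_i(s,0)\|\le C(1+S_i)$. The same bounds hold for $\bar F_i$. These fields and their derivatives in $h$ inherit Lipschitz continuity in $s$ from $Z_i$.

The ODEs are therefore well posed, and Grönwall's lemma gives the bounds on $h_i$, $\bar h_i$ and $b_i$. The update then satisfies
$$\|Z_{i+1}(s)-Z_i(s)\|\le C\tau|m_i|\,\|w_i\|.\tag{10}$$
Finally, the Lipschitz constant $\Lambda_i$ of $Z_i(\cdot)$ obeys $\Lambda_0=0$ and
$$\Lambda_{i+1}\le\Lambda_i+C\tau B_m\|w_i\|(\Lambda_i+1+\bar S).$$
Hence $\Lambda_i\le(1+\bar S)e^{C\bar S}$. ∎

### A.2 Stochastic approximation lemma

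**Lemma A.2.** *Suppose that $S_k\le\bar S$ and that (5) holds. There is an event of probability at least $1-\delta$ on which, for every sequence $\hat w$ and every $i\le k$,*
$$\Delta_i\le C\Big(\mathcal E+\tau B_m\sum_{t<i}\|\hat w_t-w_t\|\Big),$$
*where $C$ depends only on $B$, $d$ and $\bar S$.*

*Proof.* **Step 1: Concentration.** Fix $i$ and write $Z^{j,\ell}=Z_i^{j,\ell}(s_{\ell-1})$. Let $X^{j,\ell}$ be one of the four arrays
$$|\chi_i^{j,\ell}|,\qquad\chi_i^{j,\ell}\phi(Z^{j,\ell},h_i(s_{\ell-1})),\qquad\phi(Z^{j,\ell},\bar h_i(s_{\ell-1})),\qquad\chi_i^{j,\ell}D_2\phi(Z^{j,\ell},h_i(s_{\ell-1}))^\top\frac{b_i(s_\ell)}{\|w_i\|}.$$
The last is omitted if $i=k$ or $w_i=0$. Each $X^{j,\ell}$ is a function of $(\hat Z_0^{j,\ell},m^{j,\ell})$, of norm at most $CB_m(1+\|\hat Z_0^{j,\ell}\|)$.

Put $Y^\ell=\frac1M\sum_j(X^{j,\ell}-\mathbb EX^{j,\ell})$. Its coordinates have subgaussian norm at most $CB_m$ for width-shared masks, and at most $CB_m/\sqrt M$ otherwise. We claim that for $r\ge2$,
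$$\Big\|\max_\ell\Big\|\frac1L\sum_{\ell'\le\ell}Y^{\ell'}\Big\|\Big\|_{L^r}\le CB_m\sqrt{r/N}.$$
For independent or width-shared masks, the $Y^\ell$ are independent, and the claim follows from Doob's inequality. For depth-shared masks, bound the maximum by $\frac1L\sum_\ell\|Y^\ell\|$ and use Minkowski's inequality.

Apply Markov's inequality with $r=\log(4(k+1)/\delta)$ and take a union bound. With probability at least $1-\delta$, all these maxima are at most $C\mathcal E$. We work on this event, which does not involve $\hat w$. In particular, the weights $\alpha_\ell=\frac1{LM}\sum_j|\chi_i^{j,\ell}|$ satisfy $\sum_\ell\alpha_\ell\le C$.

**Step 2: Forward passes.** Let $\Delta_i^Z$ be the first term of $\Delta_i$. Lemma A.1 bounds the Riemann sum error by $C/L$, so Step 1 gives
$$h_i(s_\ell)=x+\frac1{LM}\sum_{\ell'\le\ell}\sum_j\chi_i^{j,\ell'}\phi(Z^{j,\ell'},h_i(s_{\ell'-1}))+O(\mathcal E).$$
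Subtracting (1), the errors $e_\ell=\|\hat h_i^\ell-h_i(s_\ell)\|$ satisfy
$$e_\ell\le C\mathcal E+B\sum_{\ell'\le\ell}\alpha_{\ell'}(\Delta_i^Z+e_{\ell'-1}).$$
The discrete Grönwall lemma gives $e_\ell\le C(\mathcal E+\Delta_i^Z)$. The same argument applies to the inference pass. Thus $\Delta_i\le C(\mathcal E+\Delta_i^Z)$.

**Step 3: Backward pass.** In the same way, $e'_\ell=\|\hat b_i^\ell-b_i(s_\ell)\|$ satisfies
$$e'_\ell\le\|\hat w_i-w_i\|+C\|w_i\|\mathcal E+C\sum_{\ell'>\ell}\alpha_{\ell'}\big(\|w_i\|\Delta_i+e'_{\ell'}\big).$$
Hence $e'_\ell\le C\|\hat w_i-w_i\|+C\|w_i\|(\mathcal E+\Delta_i^Z)$.

**Step 4: Conclusion.** Compare the two updates, using $\|b_i(s_\ell)-b_i(s_{\ell-1})\|\le C\|w_i\|/L$. This gives
$$\Delta_{i+1}^Z\le\Delta_i^Z+C\tau B_m\big(\|w_i\|(\mathcal E+\Delta_i^Z)+\|\hat w_i-w_i\|\big).$$
Since $\Delta_0^Z=0$ and $S_k\le\bar S$, Grönwall's lemma concludes the proof. ∎

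### A.3 Proof of Theorem 3.1

Take $w_i=\nabla\mathrm{loss}(h_i(1))$, which is deterministic. Lemma A.1 gives $\|w_i\|\le C(1+S_i)$, and hence $1+S_k\le e^{CB_mk\tau}$. Apply Lemma A.2 with $\hat w_t=\nabla\mathrm{loss}(\hat h_t^L)$. Since $\|\hat w_t-w_t\|\le B\Delta_t$, we obtain
$$\Delta_i\le C\mathcal E+C\tau\sum_{t<i}\Delta_t .$$
Grönwall's lemma gives the result. ∎

### A.4 Proof of Theorem 3.2

The variable $Z_k(s)$ is a function of $(Z_0,m_0,\dots,m_{k-1})$. If the condition holds, then $\mathbb E[m_k\phi(Z_k(s),h)]=\mathbb E[\phi(Z_k(s),h)]$, so the two recursions (4) coincide.

Suppose that the condition fails, and let $k\ge1$ be the first index at which it does. Put $\mathbf m=(m_0,\dots,m_{k-1})$. The signed measure $U\mapsto\mathbb E[(m_k-1)\mathbf 1_{\mathbf m\in U}]$ is nonzero and compactly supported. Its Fourier transform is analytic and not identically zero. Hence there are $t=(t_0,\dots,t_{k-1})\in(0,\infty)^k$ and $\vartheta\in\mathbb R$ with
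$$\mathbb E[(m_k-1)\cos(t\cdot\mathbf m+\vartheta)]\ne0.\tag{11}$$

Take $p=1$, $d=2$, $x=0$, $Z_0=0$, $\tau=1$ and $\phi(z,h)=(z,\cos(z+\vartheta))$. Let the loss be a smooth compactly supported function $f$ of the first coordinate, with
$$f'(t_0+\dots+t_{i-1})=-t_i\qquad(0\le i<k).$$
Such an $f$ exists because these points are distinct.

For both methods, $Z_i=\sum_{l<i}t_lm_l$ for all $i\le k$. Indeed, suppose this holds at some $i<k$. By minimality of $k$, the first output coordinate is $\mathbb E[\chi_iZ_i]=\sum_{l<i}t_l$. The update is therefore $t_im_i$. At step $k$, the second output coordinates of the two methods differ by (11).

For on/off masks, the condition says that step $k$ is active with probability $q$ given the past. This is independence. ∎

## B Proofs of Proposition 3.5 and Theorem 3.6

### B.1 First-order expansion

For a vector field $F(s,h)$, let $\mathcal H(F)$ be the value at depth $1$ of its flow started at $x$. Put
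$$\|F\|_*=\sup_{s,h}(\|F\|+\|D_2F\|),\qquad\mathcal JF=\int_0^1J(s)F(s,h_0(s))\,ds,\qquad\Gamma_i=\bar F_{i+1}-\bar F_i .$$

**Lemma B.1.** *Consider the open-loop system (4) with $S_k\le1$. The following hold with constants depending only on $B$.*

*(a) If $F,F'$ are among the fields $F_i,\bar F_i$ with $i\le k$, then $\|F-F_0\|_*\le CS_k$ and*
$$\|\mathcal H(F')-\mathcal H(F)-\mathcal J(F'-F)\|\le CS_k\|F'-F\|_* .$$
*In particular, $\|\mathcal H(F')-\mathcal H(F)\|\le C\|F'-F\|_*$.*

*(b) For $i<k$, almost surely,*
$$\int_0^1J(s)\big[\phi(Z_{i+1}(s),h_0(s))-\phi(Z_i(s),h_0(s))\big]ds=-\tau m_i\big(\mathsf K(Z_0)w_i+O(S_k\|w_i\|)\big).$$

*(c) For $i<k$, we have $\|\Gamma_i\|_*\le C\tau\|w_i\|$ and $\mathcal J\Gamma_i=-\tau Kw_i+O(\tau S_k\|w_i\|)$.*

*Proof.* (a) By independence, $F_0=\mathbb E[\chi_i\phi(Z_0,\cdot)]$ for every $i$. The first bound then follows from Lemma A.1.

Let $h,h'$ be the flows of $F,F'$. By Grönwall's lemma, both stay within $CS_k$ of $h_0$, and $\|h'-h\|\le C\|F'-F\|_*$. On the segment between $h$ and $h'$, the matrix $D_2F$ is within $CS_k$ of $D_2F_0(s,h_0)$. Therefore
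$$\partial_s(h'-h)=(F'-F)(s,h_0)+D_2F_0(s,h_0)(h'-h)+O(S_k\|F'-F\|_*).$$
Multiply by $J(s)$ and integrate.

(b) The vectors $b_i(s)$ and $J(s)^\top w_i$ solve linear ODEs with the same terminal value, and the coefficients differ by $O(S_k)$. So these vectors differ by $O(S_k\|w_i\|)$. With $\Phi=D_1\phi(Z_0,h_0(s))$, it follows that
$$Z_{i+1}-Z_i=-\tau m_i\big(\Phi^\top J^\top w_i+O(S_k\|w_i\|)\big).$$
Moreover, $\phi(Z_{i+1},h_0)-\phi(Z_i,h_0)=(\Phi+O(S_k))(Z_{i+1}-Z_i)$. Combining the two gives (b).

(c) Take expectations in (10) and in (b). ∎

**Proof of Proposition 3.5.** Multiply (b) by $\chi_k$, take expectations and sum over $i<k$. Since $Z_0$ is independent of the masks and $\mathbb E|\chi_km_i|\le BB_m$, part (a) gives
$$r_k=r_0-\tau K\sum_{i<k}\mathbb E[\chi_km_i]\,r_i+O(S_k^2),\qquad S_k=\tau B_m\sum_{i<k}\|r_i\|.$$
By induction, $S_k=O(\|r_0\|)$. The coefficient $\mathbb E[\chi_km_i]$ equals $g_{k-i}$ for stationary dropout. It equals $1$ for RaM and for masks independent in time. Comparing with (9) proves both claims. ∎

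### B.2 Residual polynomials of refractory masks

The next lemma is the classical heavy-ball computation.

**Lemma B.2.** *Take the parameters of Theorem 3.6, and put $a=\frac{1-q}{1+q}$ and $\gamma=\frac1{q\kappa}$. Then $\gamma\le q\le1-a$, and*
$$|\pi_i(\lambda)|\le(2i+1)(1-\gamma)^i\qquad\text{for }\lambda\in[\lambda_-,\lambda_+].$$
*If $q=\kappa^{-1/2}$, then $1-\gamma$ can be replaced by $a$.*

*Proof.* The first inequalities follow from $q^2\kappa\ge1$ and $1-a=2q/(1+q)$. Put $\eta=\tau(1-\beta)=(1+a)^2/\lambda_+$. By (3) and (9),
$$\sum_i\pi_i(\lambda)u^i=\frac{1-a^2u}{(1-X_1u)(1-X_2u)},$$
where $X_1,X_2$ are the roots of $(1-X)(X-a^2)=\eta\lambda X$.

If $q^2\lambda_+\le\lambda\le\lambda_+$, then $(1-a)^2\le\eta\lambda\le(1+a)^2$, so both roots have modulus $a$. This covers all $\lambda$ when $q=\kappa^{-1/2}$. Otherwise both roots lie in $(a^2,1)$, and
$$1-X=\frac{\eta\lambda X}{X-a^2}\ge\frac{\eta\lambda}{1-a^2}=\tau\lambda\ge\gamma .$$
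If $\rho\ge a$ bounds both moduli and $\rho\le 1$, expanding the fraction gives
$$|\pi_i|\le(i+1)\rho^i+a^2i\rho^{i-1}\le(2i+1)\rho^i.\qquad∎$$

### B.3 Proof of Theorem 3.6

Here $B_m=1/q$ and the masks are nonnegative. With $\bar S=1$, the constants in Lemmas A.2 and B.1 therefore depend only on $B$ and $d$. Put
$$S_*=c_0\gamma\lambda_-=c_0\gamma^2/\tau,$$
where $c_0\le1/B$ is fixed in Step 3. Then $S_*\le1$.

**Step 1: Approximation uniformly in the inputs.** Equip $(\mathbb R^d)^k$ with the norm $\frac\tau q\sum_t\|w_t\|$. The ball of radius $S_*$ contains an $N^{-1/2}$-net with at most $(3\sqrt N)^{kd}$ points. Apply Lemma A.2 to each point, with failure probability $\delta(3\sqrt N)^{-kd}$. The corresponding $\mathcal E$ is at most $C\varepsilon$, which is at most $1$ if $c$ is small. We work on the intersection of these events.

Let $\hat w_t=\hat h_t^L-y$ be the actual residuals. Let $\bar k$ be the largest $i\le k$ with $\frac\tau q\sum_{t<i}\|\hat w_t\|\le S_*$. Choose a net point $w$ within $N^{-1/2}$ of $(\hat w_0,\dots,\hat w_{\bar k-1},0,\dots,0)$. From now on, $F_i$, $\bar F_i$ and $\Gamma_i$ refer to the open-loop limit driven by $w$. Lemma A.2 gives
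$$\|\hat h_i^L-\mathcal H(F_i)\|+\|\check h_i^L-\mathcal H(\bar F_i)\|\le C\varepsilon\qquad(i\le\bar k).\tag{12}$$

Set $v_i=w_i$ for $i<\bar k$ and $v_{\bar k}=\hat w_{\bar k}$. Since $q/\tau\le B$, we have $\|v_i-\hat w_i\|\le C\varepsilon$. Thus
$$v_i=\mathcal H(F_i)-y+\xi_i,\qquad\|\xi_i\|\le C\varepsilon\qquad(i\le\bar k).$$

**Step 2: A perturbed heavy-ball recursion.** The proof of (8) applies to any deterministic terminal conditions. It gives
$$F_i-F_{i-1}=(1-\beta)\sum_{t<i}\beta^{i-1-t}\Gamma_t,\qquad\bar F_i-F_i=\sum_{t<i}\beta^{i-t}\Gamma_t .\tag{13}$$
By Lemma B.1(a) and (c), for $1\le i\le\bar k$,
$$\mathcal H(F_i)-\mathcal H(F_{i-1})=-\tau(1-\beta)K\sum_{t<i}\beta^{i-1-t}v_t+e_i,$$
where
$$\|e_i\|\le CS_*\tau(1-\beta)\sum_{t<i}\beta^{i-1-t}\|v_t\|.$$
Put $f_0=r_0+\xi_0$ and $f_i=e_i+\xi_i-\xi_{i-1}$ for $i\ge1$. Summing the increments gives
$$v_i=\sum_{t\le i}f_t-\tau K\sum_{t<i}g_{i-t}v_t .$$
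By (9) and linearity,
$$v_i=\sum_{t\le i}\pi_{i-t}(K)f_t .\tag{14}$$

**Step 3: Weighted estimate.** Put
$$\theta=e^{-\gamma/2},\qquad\omega_i=\theta^i\|r_0\|+\varepsilon,\qquad V=\max_{i\le\bar k}\|v_i\|/\omega_i .$$
For $t\le i$ we have $\omega_t\le\theta^{t-i}\omega_i$. Since $\beta=a^2\le a\theta$,
$$(1-\beta)\sum_{n\ge1}\beta^{n-1}\theta^{-n}=\frac{1-\beta}{\theta-\beta}\le\frac{1+a}\theta\le4 .$$
Therefore $\|f_t\|\le C(1+S_*\tau V)\omega_t$. Lemma B.2 gives $\|\pi_n(K)\|\le(2n+1)\theta^{2n}$. Inserting both bounds in (14),
$$V\le C(1+S_*\tau V)\sum_{n\ge0}(2n+1)\theta^n\le C\gamma^{-2}+Cc_0V .$$
Fix $c_0$ so that $Cc_0\le1/2$. Then $V\le C\gamma^{-2}$, and hence
$$\|\hat w_i\|\le C\gamma^{-2}\omega_i\qquad(i\le\bar k).\tag{15}$$

**Step 4: Conclusion.** Suppose that $\bar k<k$. Using $\tau/q=\gamma^2\kappa/\lambda_-$ and $\gamma\ge1/\kappa$, we get from (15)
$$\frac\tau q\sum_{t\le\bar k}\|\hat w_t\|\le\frac{C\kappa}{\lambda_-}\Big(\frac{\|r_0\|}\gamma+k\varepsilon\Big)\le\frac{Cc\lambda_-}\kappa .$$
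For small $c$ this is at most $S_*$, which contradicts the definition of $\bar k$. So $\bar k=k$.

For the inference pass, (13) and Lemma B.1(c) give
$$\|\bar F_i-F_i\|_*\le\frac{C\tau V\omega_i}{1-a}\le\frac{C\tau}qV\omega_i\le\frac{C\kappa^2}{\lambda_-}\,\omega_i .$$
Together with Lemma B.1(a), (12), (15) and $\lambda_-\le B$, this proves the theorem. ∎

## C Proof of Theorem 3.7

**Step 1: Spectral representation.** Let $m\in\mathcal M_q$ and put $P_0=1/q$. The sequence $g_n-1$ is a covariance. By Herglotz's theorem, $g_n=\int e^{in\vartheta}d\sigma(\vartheta)$ for a positive measure $\sigma$ on the circle, with mass $P_0$ and an atom $A=\sigma(\{0\})\ge1$. On the unit disc, define
$$P(u)=P_0+2G(u)=\int\frac{1+ue^{i\vartheta}}{1-ue^{i\vartheta}}\,d\sigma(\vartheta).$$
Then $\operatorname{Re}P>0$. By dominated convergence, $(1-u)P(u)/2\to A$ as $u\uparrow1$.

Put $R_\lambda(u)=\sum_k\pi_k(\lambda)u^k$. Equation (9) gives
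$$R_\lambda(u)\,(1-u)\,(1+\tau\lambda G(u))=1 .\tag{16}$$
If $(\pi_k(\lambda))_k$ is bounded, then $R_\lambda$ is analytic on the disc. In that case $P$ omits the value
$$c(\lambda)=P_0-\frac2{\tau\lambda}.$$

**Step 2: Omitting a segment bounds the atom.** We claim that if $P$ omits $[c_-,c_+]$, with $0\le c_-<c_+<P_0$, then
$$A^2\le P_0^2\,\frac{P_0^2-c_+^2}{P_0^2-c_-^2}.\tag{17}$$
Consider
$$f(X)=\frac{X(X-c_+^2)}{X-c_-^2}=X-(c_+^2-c_-^2)-\frac{c_-^2(c_+^2-c_-^2)}{X-c_-^2}.$$
The second form shows that $f$ maps nonreal numbers to nonreal numbers. The first shows that $f>0$ on $(0,\infty)\setminus[c_-^2,c_+^2]$.

Now $P^2$ omits $(-\infty,0]\cup[c_-^2,c_+^2]$, so $f(P^2)$ omits $(-\infty,0]$. Its principal square root $Q$ is analytic, with $\operatorname{Re}Q>0$ and $Q(0)>0$. The Schwarz lemma gives $|Q(u)|\le Q(0)\frac{1+|u|}{1-|u|}$. As $u\uparrow1$, we have $|Q/P|\to1$. Hence $A\le Q(0)$, which is (17).

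**Step 3: Upper bound in (i).** Under the hypothesis of (i), $P$ omits $(-\infty,c(\lambda_+)]$. If $c(\lambda_+)>0$, then (17) with $c_-=0$ gives $1\le P_0^2-c(\lambda_+)^2$. So in all cases $c(\lambda_+)\le\sqrt{P_0^2-1}$. This is equivalent to
$$\tau\lambda_+\le2\Big(P_0+\sqrt{P_0^2-1}\Big),$$
which is the stated bound.

**Step 4: Sharpness in (i).** For $0<\epsilon<P_0-1$, put
$$c=\sqrt{P_0^2-(1+\epsilon)^2},\qquad Q(u)=\frac{1+u}{1-u}+\epsilon,\qquad P=\sqrt{c^2+Q^2}.$$
On the closed disc minus $\{1\}$ we have $\operatorname{Re}Q\ge\epsilon$. So $P$ is analytic there, has positive real part, and omits $(-\infty,c]$. Near $u=1$, it equals $Q\sqrt{1+c^2/Q^2}$, which has a simple pole with $(1-u)P/2\to1$. Also $P(0)=P_0$, and the Taylor coefficients of $P$ are real.

The Herglotz measure of $P$ is therefore $\delta_0+(P_0-1)\sigma'$ for a symmetric probability measure $\sigma'$. Let $\Theta\sim\sigma'$, let $U$ be an independent uniform angle, and set
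$$m_k=1+\sqrt{2(P_0-1)}\,\cos(k\Theta+U).$$
This process is bounded, has mean one, and satisfies $\mathbb E[m_im_{i+n}]=1+(P_0-1)\mathbb E\cos(n\Theta)$. It thus belongs to $\mathcal M_q$ and corresponds to $P$.

Choose $\tau\lambda_+=2/(P_0-c)$. For $\lambda\in(0,\lambda_+]$ we have $c(\lambda)\le c$. Hence
$$\frac1{R_\lambda}=\frac{\tau\lambda}2(1-u)\big(P-c(\lambda)\big)$$
has no zero and no singularity on the closed disc, and $\pi_k(\lambda)\to0$. Letting $\epsilon\to0$ completes the proof of (i).

**Step 5: Two constraints on the rate.** Suppose that $\limsup_k|\pi_k(\lambda)|^{1/k}\le\rho$ on $[\lambda_-,\lambda_+]$, for some $\rho\in(0,1)$. By (16), $G$ extends meromorphically to $|u|<1/\rho$, and there it omits $[-1/(\tau\lambda_-),-1/(\tau\lambda_+)]$. As in the gain margin problem, the function
$$H=\sqrt{\frac{1+\tau\lambda_+G}{1+\tau\lambda_-G}}$$
is then analytic with positive real part on this larger disc. Since $G(0)=0$ and $G(u)\sim A/(1-u)$ near $1$,
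$$H(0)=1,\qquad H(1)=\sqrt\kappa,\qquad\frac{H'(1)}{H(1)}=\frac{\kappa-1}{2A\tau\lambda_+}.$$
Harnack's inequality gives $\sqrt\kappa\le\frac{1+\rho}{1-\rho}$. This is the classical bound $\rho\ge\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. The Schwarz–Pick lemma at $u=1$ gives $|H'(1)|/H(1)\le2/(\rho^{-1}-\rho)$. Together,
$$2\log\frac1\rho\le\rho^{-1}-\rho\le\frac{4\min\{\sqrt\kappa,\ A\tau\lambda_+\}}{\kappa-1}.\tag{18}$$

**Step 6: Conclusion.** Put $c_\pm=c(\lambda_\pm)$, so that $P$ omits $[c_-,c_+]$. There are three cases.

- If $c_->0$, apply (17). Since $\frac{P_0-c_+}{P_0-c_-}=\frac1\kappa$ and $\frac{P_0+c_+}{P_0+c_-}\le2$, we get $1\le2P_0^2/\kappa$. So $\sqrt\kappa\le\sqrt2/q$.
- If $c_-\le0<c_+$, apply (17) to $[0,c_+]$. It gives $A^2\le2P_0(P_0-c_+)=4/(q\tau\lambda_+)$.
- If $c_+\le0$, then $A^2\le P_0^2\le P_0(P_0-c_+)=2/(q\tau\lambda_+)$.

Since $A\ge1$, in each case $\min\{\sqrt\kappa,A\tau\lambda_+\}\le4/q$. With (18), this proves the upper bound in (ii).

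For $q\ge\kappa^{-1/2}$, the lower bound follows from Lemma B.2. For $q\le\kappa^{-1/2}$, take the $(q,\beta)$-refractory masks with $\beta=\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$, and take $\tau=\sqrt\kappa/\lambda_+$. By (3), their residual polynomials do not depend on $q$. Lemma B.2 therefore gives the rate $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le e^{-1/\sqrt\kappa}$, which is optimal by Step 5. ∎
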